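# A short proof of the cutting plane characterization of pseudomonotone$_*$ maps

Claude

*Autonomous unpublished manuscript*

Hadjisavvas and Schaible showed that pseudomonotone$_*$ maps have the cutting plane property. They also proved a converse: a pseudomonotone map with convex, $w^*$-compact values that has this property on all compact convex subsets of a convex set $K$ is pseudomonotone$_*$ on $\operatorname{int}K$. We give a direct proof of their theorem that uses no separation theorem. It rests on the finite intersection property and on the fact that a half-space determines its normal up to a positive factor. Convexity of the values turns out to be unnecessary. A variant of the argument removes their compactness as well, provided that the Banach space is separable.

*Keywords:* Pseudomonotone maps; Paramonotone maps; Cutting plane property; Variational inequalities.

*AMS Subject Classification:* 47H05; 47H04; 49J40.

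## 1 Introduction

Consider a convex subset $K$ of a real Banach space $X$. A map $T:K\to 2^{X^*}$ is pseudomonotone if

$$\langle x^*,y-x\rangle\ge 0\ \Rightarrow\ \langle y^*,y-x\rangle\ge 0$$

whenever $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$. Cutting plane methods for variational inequalities need some further information when both products vanish. For monotone maps this is supplied by paramonotonicity, which goes back to Bruck [1] and received its name in [2]. Crouzeix, Marcotte and Zhu [3] introduced the pseudomonotone counterpart, called pseudomonotonicity$_*$.

The multivalued notion studied here is due to Hadjisavvas and Schaible [4]. It was later related to the maximum principle sufficiency property [5] and used to describe solution sets of pseudoconvex problems [6]; for a survey of pseudomonotone maps see [7]. The main result of [4], Theorem 4.1, says that pseudomonotonicity$_*$ implies the cutting plane property. It also gives a converse on $\operatorname{int}K$, for pseudomonotone maps with convex, $w^*$-compact values that have the property on all compact convex subsets of $K$. To prove the converse, the authors separate $T(x)$ from a ray by the Hahn–Banach theorem in the $w^*$-topology. From the separating vector they build a triangle on which the cutting plane property fails. This is the simplest earlier proof known to us, although we have not seen the full texts of [5–7].

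In this paper we test the cutting plane property on the cut itself. A point $y$ trivially solves the variational inequality on the half-space determined by any $y^*\in T(y)$. The cutting plane property passes this on to the other point $x$ under consideration, and so $T(x)$ contains a nonnegative multiple of $y^*$. This replaces the separation theorem, the argument by contradiction and the computation in barycentric coordinates. It also makes no use of convexity of the values. For the two remaining steps, namely the direct implication and the treatment of zeros, we follow [4]; the two cases of the direct implication are merged into one.

Section 2 contains the definition of pseudomonotone$_*$ maps and Section 3 the complete proof, which relies on no cited result. The last section is a supplement. There we adapt the argument to maps with arbitrary values in separable spaces, and show by an example that separability cannot be omitted.

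We close the introduction with some notation. We write $\langle\cdot,\cdot\rangle$ for the pairing of $X^*$ with $X$, $\operatorname{co}A$ for the convex hull of $A$, and $\mathbb R_{++}A=\{ta:t>0,\ a\in A\}$. A polytope is the convex hull of a finite set. Values of $T$ may be empty. For $C\subseteq K$, the solution set of the Stampacchia variational inequality on $C$ is

$$S(T,C)=\{x\in C:\ \exists x^*\in T(x)\ \ \forall z\in C,\ \langle x^*,z-x\rangle\ge 0\}.$$

## 2 Multivalued pseudomonotone$_*$ maps

Let $T:K\to2^{X^*}$ be pseudomonotone, and let $Z_T=\{x\in K:0\in T(x)\}$. For $x\in Z_T$ put

$$L_{T,x}=\{z\in K:\ \langle z^*,z-x\rangle=0\text{ for some }z^*\in T(z)\}.$$

The following enlargement of $T$ comes from [8]. We need nothing about it beyond its definition:

$$\widehat T(x)=\begin{cases}\{u^*\in X^*:\ \langle u^*,z-x\rangle\le0\text{ for all }z\in L_{T,x}\}, & x\in Z_T,\\ \mathbb R_{++}T(x), & x\notin Z_T.\end{cases}$$

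**Definition 2.1** [4] The pseudomonotone map $T$ is pseudomonotone$_*$ on a set $C\subseteq K$ if, for all $x,y\in C$, $x^*\in T(x)$ and $y^*\in T(y)$, the equalities

$$\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0 \tag{1}$$

imply $y^*\in\widehat T(x)$ and $x^*\in\widehat T(y)$.

Since (1) is symmetric, only one of the two inclusions has to be verified.

## 3 The cutting plane property

The map $T$ has the cutting plane property on $C\subseteq K$ if

$$\left.\begin{array}{c}p\in S(T,C),\quad q\in C\\ \langle q^*,p-q\rangle\ge0\text{ for some }q^*\in T(q)\end{array}\right\}\ \Rightarrow\ q\in S(T,C). \tag{2}$$

The next theorem contains Theorem 4.1 of [4]. There, part (ii) also assumes that the values are convex and that (2) holds on all compact convex subsets of $K$.

**THEOREM 3.1** *Suppose that $K$ is convex and $T:K\to2^{X^*}$ is pseudomonotone.*

*(i) If $T$ is pseudomonotone$_*$ on $K$, then (2) holds for every $C\subseteq K$.*

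*(ii) If $T$ has $w^*$-compact values and (2) holds for every polytope $C\subseteq K$, then $T$ is pseudomonotone$_*$ on $\operatorname{int}K$.*

*Proof* (i) Take $p,q,q^*$ as in (2), and $p^*\in T(p)$ with $\langle p^*,z-p\rangle\ge0$ for all $z\in C$. Both $\langle p^*,q-p\rangle$ and $\langle q^*,p-q\rangle$ are nonnegative, so by pseudomonotonicity both vanish. Hence $p^*\in\widehat T(q)$, and therefore $\lambda p^*\in T(q)$ for some $\lambda\ge0$ (take $\lambda=0$ if $q\in Z_T$). Now $q\in S(T,C)$, because

$$\langle\lambda p^*,z-q\rangle=\lambda\langle p^*,z-p\rangle\ge0\qquad\text{for all }z\in C.$$

(ii) Let $x\in\operatorname{int}K$, $y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$ satisfy (1). We prove that $y^*\in\widehat T(x)$.

(a) Let $x\notin Z_T$. The cut

$$H=\{z\in K:\ \langle y^*,z-y\rangle\ge0\}$$

is convex and contains $x$ and $y$. If $P\subseteq H$ is a polytope containing $x$ and $y$, then $y\in S(T,P)$, and so $x\in S(T,P)$ by (1) and (2). Thus the $w^*$-closed subsets

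$$\{u^*\in T(x):\ \langle u^*,z-x\rangle\ge0\},\qquad z\in H,$$

of $T(x)$ have the finite intersection property. By compactness they have a common element $u^*$. If $\langle y^*,v\rangle\ge0$, then $x+tv\in H$ for small $t>0$, since $x\in\operatorname{int}K$. Hence

$$\langle y^*,v\rangle\ge0\ \Rightarrow\ \langle u^*,v\rangle\ge0\qquad\text{for all }v\in X. \tag{3}$$

This means that $u^*=\lambda y^*$ with $\lambda\ge0$. As $0\notin T(x)$, we have $\lambda>0$, so $y^*\in\mathbb R_{++}T(x)=\widehat T(x)$.

(b) Let $x\in Z_T$ and $z\in L_{T,x}$, and put $P=\operatorname{co}\{x,y,z\}$. Then $x\in S(T,P)$, so $z\in S(T,P)$ by (2). Since $y\in P$, pseudomonotonicity gives $\langle y^*,y-z\rangle\ge0$. By (1) this reads $\langle y^*,z-x\rangle\le0$. Thus $y^*\in\widehat T(x)$. □

The conclusion drawn from (3) is the familiar one-inequality case of Farkas' lemma, and it needs no separation. Indeed, (3) applied to $\pm v$ shows that $u^*$ vanishes on $\ker y^*$. If $y^*=0$, then $u^*=0$. Otherwise choose $e$ with $\langle y^*,e\rangle=1$. Since $v-\langle y^*,v\rangle e\in\ker y^*$ for every $v$, we get $u^*=\langle u^*,e\rangle y^*$, and $\langle u^*,e\rangle\ge0$ by (3).

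*Remark 3.2* We regard $T$ as a map on $K$, so that $L_{T,x}\subseteq K$; the proof in [4] uses this inclusion too. If $T$ is pseudomonotone on a larger set and has nonempty values on $K$, then $\widehat T$ may equally be formed on the larger set. Part (i) does not use $\widehat T$ at zeros. For part (ii), let $x\in Z_T\cap\operatorname{int}K$ and let $z$ belong to the larger set $L_{T,x}$. Choose $w=x+t(z-x)\in K$ with $0<t<1$, and $w^*\in T(w)$. Pseudomonotonicity gives $\langle w^*,w-x\rangle\ge0$ and $\langle w^*,w-z\rangle\ge0$, so $w\in L_{T,x}\cap K$. Hence $z$ imposes no new condition on $\widehat T(x)$.

## 4 Application to maps with arbitrary values

Compactness of $T(x)$ served only to pass from polytopes to the whole cut $H$. In a separable space, a single compact subset of $H$ does the same job. We use Mazur's theorem: in a Banach space, the closed convex hull of a norm compact set is norm compact [9, Theorem V.2.6].

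**PROPOSITION 4.1** *Let $X$ be separable, $K$ convex and $T:K\to2^{X^*}$ pseudomonotone. If (2) holds for every compact convex $C\subseteq K$, then $T$ is pseudomonotone$_*$ on $\operatorname{int}K$.*

*Proof* In the notation of the proof of Theorem 3.1(ii), it suffices to find $u^*\in T(x)$ satisfying (3). Let $B\subseteq K$ be a closed ball of positive radius centered at $x$, and let $(v_n)$ be dense in $V=\{v:\langle y^*,v\rangle\ge0\}$. Choose $t_n>0$ with $x+t_nv_n\in B$ and $t_nv_n\to0$. The closed convex hull $Q$ of $x$ and the points $x+t_nv_n$ is compact, and $Q\subseteq B\cap(x+V)\subseteq H$.

Thus $C=\operatorname{co}(Q\cup\{y\})$ is a compact convex subset of $H$. Since $y\in S(T,C)$, (1) and (2) give $x\in S(T,C)$. So some $u^*\in T(x)$ is nonnegative at every $v_n$, and by continuity on all of $V$. □

The next example has two purposes. It shows that an argument which tests (2) only on triangles, as in [4], cannot dispense with convexity of the values. It also shows that Proposition 4.1 fails without separability.

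*Example 4.2* Let $E$ be a Hilbert space, and let $A$ be a nonempty subset of its closed unit ball with $0\notin A$. On the Hilbert space $K=X=E\times\mathbb R$ define

$$T(e,s)=\begin{cases}\{(e/\|e\|,0)\}, & e\ne0,\\ \{(0,0)\}, & e=0,\ s\ne0,\\ A\times\{0\}, & e=0,\ s=0.\end{cases}$$

The values of $T$ consist of subgradients of the convex function $f(e,s)=\|e\|$, so $T$ is monotone. It is not pseudomonotone$_*$: condition (1) holds for $x=(0,0)$, $y=(0,1)$, any $x^*\in T(x)$ and $y^*=0$, whereas $0\notin\widehat T(x)$.

Let $C$ be convex and let $p,q,q^*$ satisfy the premises of (2), with $p\ne q$. The subgradient inequality gives $f(q)\le f(p)\le f(z)$ for all $z\in C$, so $p$ and $q$ both minimize $f$ on $C$. If $q\ne(0,0)$, then either $0\in T(q)$ or $T(q)=\{\nabla f(q)\}$, and in both cases $q\in S(T,C)$. There remains the case $q=(0,0)$, in which $p=(0,s)$ with $s\ne0$. Here $q\in S(T,C)$ as soon as some element of $A$ is orthogonal to the projection $C_E$ of $C$ onto $E$.

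(a) Let $E=\mathbb R^2$ and let $A$ be the unit circle. If $\dim C\le2$, then in the remaining case $C_E$ lies in a line through the origin, so such an element exists. Thus $T$ has compact values and satisfies (2) on every convex set of dimension at most two.

(b) Let $E=\ell_2(\Gamma)$ with $\Gamma$ uncountable, and let $A$ be the convex hull of the standard basis. If $C$ is compact, then $C_E$ is separable, hence supported on countably many coordinates. Some basis vector is therefore orthogonal to it. Thus $T$ has bounded convex values and satisfies (2) on every compact convex set.
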